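\documentclass[12pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,mathtools,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\polylog}{polylog}

\title{Can the Maximum Be Approximated with Half the Layers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran, Reichman and Valiant showed that ReLU networks of depth $2k+1$ and width $\Ocal(d^{1+1/(2^k-1)})$ approximate the maximum of $d$ inputs arbitrarily well in $L_2$. They asked whether superlinear width is necessary beyond depth 3, and whether half of their layers can be saved. We answer both questions, with no assumption on the weights. At every fixed depth $L\ge3$, arbitrarily good approximation requires width $d^{1+1/(\theta_L-1)-o(1)}$, where $\theta_L=2^{L\bmod 2}(5/2)^{\lfloor L/2\rfloor-1}$. In particular, depth 4 requires width $d^{5/3-o(1)}$. For all $L\ge4$ the best published lower bound for approximation was linear, and ours exceeds even the published bound for exact computation. It follows that the maximum separates depth 4 from 5, depth 6 from 7, and depth 8 from 9. It also follows that linear width requires depth $1.51\log\log d$, where depth $(2+o(1))\log\log d$ is known to suffice. The main tool is a random ordering of the inputs that removes two hidden layers at once.
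\end{abstract}

\section{Introduction}

Much of the theory of depth in neural networks rests on target functions that were designed to be hard for shallow architectures \cite{ES,Tel}. Less is known about how much a layer is worth for the simple functions that networks use all the time. A basic test case is
\[
f_d(\bx)\coloneqq\max\{x_1,\ldots,x_d\}.
\]
Let $W_L(d)$ be the least width at which ReLU networks of depth $L$ approximate $f_d$ arbitrarily well in $L_2([0,1]^d)$. The weights may grow with the accuracy, but the architecture may not.

Safran, Reichman and Valiant \cite{SRV} proved that $W_{2k+1}(d)=\Ocal(d^{1+1/(2^k-1)})$. Their network runs $k$ rounds of comparisons and spends two hidden layers on each round, one to compare and one to select the winners. They gave a matching lower bound at depth 3 for exponentially bounded weights, and the bound $d$ at larger depths. They left open whether superlinear width is needed at any depth above 3, and whether one layer per round might be enough.

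We show that superlinear width is needed at every constant depth, and that a round costs more than $1.51$ layers. Table~\ref{tbl} lists the resulting exponents.

\begin{table}[h]
\centering
\caption{Exponents of $d$ in bounds on the width. The new bounds hold up to $o(1)$ in the exponent and allow arbitrary weights.}
\label{tbl}
\begin{tabular}{c|ccc|c}
\toprule
Depth & Lower bound & Lower bound & Lower bound & Upper bound\\
 & $L_2$ \cite{SRV} & exact only \cite{Saf} & $L_2$ (Thm.~\ref{thm:main}) & $L_2$ \cite{SRV}\\
\midrule
4 & 1 & $4/3$ & $\mathbf{5/3}$ & 2\\
5 & 1 & $8/7$ & $\mathbf{5/4}$ & $4/3$\\
6 & 1 & $16/15$ & $\mathbf{25/21}$ & $4/3$\\
7 & 1 & $32/31$ & $\mathbf{25/23}$ & $8/7$\\
8 & 1 & $64/63$ & $\mathbf{125/117}$ & $8/7$\\
9 & 1 & $128/127$ & $\mathbf{125/121}$ & $16/15$\\
\bottomrule
\end{tabular}
\end{table}

We next list our contributions and discuss earlier work. Sec.~\ref{sec:prelims} fixes notation, Sec.~\ref{sec:results} states the results and outlines their proofs, and Sec.~\ref{sec:summary} lists what remains open. Full proofs are in the appendices.

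\subsection*{Our contributions}

\begin{itemize}
\item We prove a superlinear lower bound on $W_L(d)$ at every constant depth (Thm.~\ref{thm:main}). Its main step removes two hidden layers of width $md$ while keeping about $d/m^{3/2}$ inputs. Removing the two layers one at a time keeps only about $d/m^3$.
\item We deduce three polynomial separations between adjacent depths. We also show that the depth in the construction of \cite{SRV} is asymptotically within a factor of $1.33$ of optimal (Corollary~\ref{cor:main}).
\item For a smaller exponent we give an explicit lower bound on the error (Thm.~\ref{thm:explicit}). At depth 3 this removes the assumption on the weights from \cite[Thm.~4.3]{SRV}.
\end{itemize}

\subsection*{Related work}

\paragraph{Exact computation of the maximum}
The closest earlier result is due to Safran \cite{Saf}, who showed that computing $f_d$ exactly at depth $3\le L\le\log\log d$ requires width $0.1d^{1+1/(2^{L-2}-1)}$. The proof applies Tur\'an's theorem once per layer, extending the layer-collapsing argument of \cite{SRV}. This exponent corresponds to one layer per round, so it leaves room for halving the depth. Moreover, bounds for exact computation do not imply bounds for approximation, since the functions computed by a fixed architecture do not form a closed set in $L_2$. Depth 3 is now known to suffice for exact computation if the width is unrestricted \cite{BHRSY,Zim}. At that depth an asymptotically sharp bound on the first layer appears in \cite{Zim}, extending a bound of Lu quoted there.

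\paragraph{Approximation with an error floor}
Dutta, Safran and Valiant \cite{DSV} approximate the median, and hence the maximum, with depth 46 and width $\Ocal(d)$, up to error $\exp(-d^{\Omega(1)})$. Thus superlinear lower bounds at large depths can only hold at very high accuracy. Thm.~\ref{thm:explicit} shows that an error floor of this form is unavoidable.

\paragraph{Other depth hierarchies}
Safran \cite{Saf2} separates all adjacent depths exponentially in $L_2$, using specially built targets and distributions supported at exponential radius. Our separations are polynomial, but they concern the maximum on the unit cube.

\paragraph{Comparison algorithms and circuits}
Applying Tur\'an's theorem round by round goes back to Valiant's lower bound for finding the maximum by parallel comparisons \cite{Val}. We borrow from Furst, Saxe and Sipser \cite{FSS} the dichotomy between many disjoint terms and a small hitting set, and from Odlyzko \cite{Odl} the use of linear independence for anti-concentration. Our base case uses the classical fact that sums of ridge functions are annihilated by products of directional operators \cite{DS}.

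\section{Preliminaries and notation}\label{sec:prelims}

\paragraph{Notation and terminology}
We write $[n]=\{1,\ldots,n\}$, $\relu{x}=\max\{0,x\}$, $\bone=(1,\ldots,1)$ and $\beta(k)=1/(2^k-1)$. The base of $\log$ is 2.

\paragraph{Neural networks}
A network of \emph{depth} $L$ has $L-1$ fully connected hidden layers of ReLU neurons and an affine output. Its \emph{width} is the size of its largest hidden layer. Weights and biases are arbitrary reals. A neuron is \emph{stable} on a set if its input is non-negative throughout the set or non-positive throughout it.

\paragraph{Approximation error}
With the infimum ranging over networks of depth $L$ and width at most $n$, let
\[
\Err_L(d,n)\coloneqq\inf_{\Ncal}\int_{[0,1]^d}(\Ncal(\bx)-f_d(\bx))^2\,d\bx,
\qquad
W_L(d)\coloneqq\inf\{n:\Err_L(d,n)=0\}.
\]
We use the following two known bounds.

\begin{theorem}[{\cite[Thms.~3.4 and 4.4]{SRV}}]\label{thm:known}
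For all sufficiently large $d$, we have $W_L(d)\ge d$ for every $L\ge2$, and $W_{2k+1}(d)\le20d^{1+\beta(k)}$ for every $1\le k\le\lceil\log(\log d+1)\rceil$.
\end{theorem}

\section{Approximation lower bounds}\label{sec:results}

\subsection{Superlinear width is necessary at every constant depth}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is $c>0$ such that for all $d\ge3$ and $L\ge3$,
\[
W_L(d)\ge c\,d^{1+\frac1{\theta-1}},\qquad\text{where}\quad\theta=2^{L\bmod2}\left(\tfrac52+\delta\right)^{\lfloor L/2\rfloor-1}.
\]
\end{theorem}

Below this width, the error is at least a positive number that does not depend on the weights. The constant $c$ does not depend on $L$, so the depth may grow with $d$. By rescaling, the theorem also holds for any distribution whose density is bounded away from zero on some cube $[a,b]^d$, such as the Gaussian. The proof, given in Appendix~\ref{app:main}, iterates the next proposition.

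\begin{proposition}\label{prop:two}
For every $\delta>0$ there is $c>0$ with the following property. If $L\ge4$, $n\ge d$ and $\Err_L(d,n)=0$, then $\Err_{L-2}(r,n)=0$ for some integer $r$ with $cd\,(n/d)^{-3/2-\delta}\le r\le d$.
\end{proposition}

To prove it, we look for a point at which $r$ inputs tie for the maximum and near which the first two layers are stable. A second-layer neuron is an obstacle if, near that point, it compares the tied inputs with each other. The difficulty is that the inputs it compares depend on the point. For instance,
\[
\sum_{v\in B}\relu{x_v-x_h}-\sum_{v\in B'}\relu{x_v-x_h}
\]
compares the winners of $B$ and $B'$ whenever exactly one input of each set exceeds the pivot $x_h$. Large weights allow more. As $\varepsilon\to0$,
\[
\varepsilon^{-1}\left(\relu{x_1-x_2+\varepsilon x_3}-\relu{x_1-x_2}\right)
\]
tends to $x_3$ where $x_1>x_2$ and to $0$ where $x_1<x_2$. So a comparison can switch on an unrelated linear form. By using weights of many scales, a neuron can also run through a list of such forms and act on the first that is non-zero.

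We model all of this by one combinatorial object, which we call a reader, and we order the inputs at random. We show that a reader which can compare many different pairs must depend on a few pivots. It gains little over a blind guess unless these pivots land close to the top of the order, which is unlikely.

\subsection{Depth separations and the depth needed for linear width}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item For $L\in\{4,6,8\}$ we have $W_L(d)\ge d^{\Omega(1)}\,W_{L+1}(d)$.
\item If $k$ and $L$ are fixed and $W_L(d)=\Ocal(d^{1+\beta(k)})$, then $L>1.51k$.
\item For fixed $C\ge40$ and large $d$, the least $L$ with $W_L(d)\le Cd$ lies between $1.51\log\log d$ and $(2+o(1))\log\log d$.
\end{enumerate}
\end{corollary}

By the second item, the depth $2k+1$ in Thm.~\ref{thm:known} cannot be lowered to $k+\Ocal(1)$, nor even to $3k/2+\Ocal(1)$.

\subsection{An explicit error floor}

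The proof of Thm.~\ref{thm:main} uses compactness and gives no explicit value for the error. If we remove one layer at a time, we get such a value at the exponent of \cite{Saf}.

\begin{theorem}\label{thm:explicit}
There is an absolute constant $C$ such that if $3\le L\le\log\log d$ and $n\le\frac15d^{1+\beta(L-2)}$, then
\[
\Err_L(d,n)\ge\exp\left(-C\,d^{1-\beta(L-2)}\log d\right).
\]
\end{theorem}

For $L=3$ this says that width $d^2/5$ forces error $d^{-\Ocal(1)}$, whatever the weights. For any fixed depth and large $d$, linear width forces error at least $\exp(-d)$.

\section{Summary}\label{sec:summary}

Approximating the maximum to arbitrary accuracy requires superlinear width at every constant depth, and the depth needed for linear width is $\Theta(\log\log d)$. Our bounds do not match the construction of \cite{SRV} exactly. At depth 4 the exponent lies between $5/3$ and 2, and the constant in front of $\log\log d$ lies between $1.51$ and 2. Replacing $3/2$ by 1 in Proposition~\ref{prop:two} would close both gaps, but we do not know whether that stronger statement is true. It would also be interesting to know whether Thm.~\ref{thm:main} holds with an error floor of $\exp(-d^{\Ocal(1)})$.

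\appendix

\section{Ordering the inputs}\label{app:order}

This appendix contains the combinatorial core of the paper. Let $V$ be a finite set of vertices, equipped with a family of distinct subsets of size at least 2, called \emph{edges}. For a linear order $\pi$ on $V$, let $\low_\pi(e)$ be the lowest vertex of the edge $e$.

\begin{definition}
A \emph{reader} is a function of the form
\[
F(\pi)=g_0+\sum_e g_e(\low_\pi(e))\in\R^N,
\]
where $g_0\in\R^N$ and $g_e:e\to\R^N$, together with a label for each of the $N$ coordinates. The dimension $N$ is arbitrary. The reader \emph{names} the pair $\{a,b\}$ at $\pi$ if $F(\pi)$ has at least two non-zero entries and the first two carry the distinct labels $a$ and $b$.
\end{definition}

Suppose that we place $V\setminus A$ below $A$ in a fixed order. Then $F$ becomes a reader on $A$, whose edges are those contained in $A$, with the same maps $g_e$. We call this the \emph{restriction} of $F$ to $A$. Its labels may lie outside $A$.

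\begin{proposition}\label{prop:order}
For every $\delta>0$ there is $c>0$ with the following property. Let $|V|=d$ and $m\ge1$, and suppose that there are at most $dm$ edges and at most $dm$ readers. Then there are an order $\pi$ and a set $I\subseteq V$ with $|I|\ge cdm^{-3/2-\delta}$ such that
\begin{enumerate}
\item[(i)] $\low_\pi(e)\notin I$ for every edge $e$, and
\item[(ii)] no reader names a pair contained in $I$ at $\pi$.
\end{enumerate}
\end{proposition}

We fix an integer $s\ge2$, which will bound the size of the edges. In this appendix, $\polylog(x)$ stands for $C(\log x)^C$ with $C$ depending only on $s$.

Let $Z_j\subseteq\R^N$ consist of the vectors whose first $j$ entries vanish, so that $Z_0=\R^N$ and $Z_N=\{0\}$. A \emph{difference} of an edge $e$ is a vector $g_e(u)-g_e(v)$ with $u,v\in e$. An edge is \emph{trivial modulo} a subspace if all its differences lie in that subspace.

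We generate random orders from independent \emph{offsets} $y_v$, uniform on $[0,1]$, which measure distance from the top. \emph{Sorting} a set of vertices means placing larger offsets lower. A random order is \emph{admissible} if the vertices with $y_v\ge1/2$ come lowest and are sorted, while the order of the other vertices is a function of their identities and offsets.

\subsection{Removing the largest edges of a reader}

\begin{lemma}\label{lem:hitting}
For $0<\eta\le1/2$ there is an integer $M\le\polylog(1/\eta)$ with the following property. Let $F$ be a reader, $2\le k\le s$, $0\le j\le N$, and let $S\subseteq\R^N$ be a subspace. Suppose that all edges of size greater than $k$ are trivial modulo $S+Z_j$. Then there are $j'\le j$, a subspace $S'\supseteq S$ with $\dim S'\le\dim S+M$, and a set $H$ of at most $sM$ vertices, such that:
\begin{enumerate}
\item[(a)] Every edge of size at least $k$ that is disjoint from $H$ is trivial modulo $S'+Z_{j'}$.
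\item[(b)] If $j'<j$, then for every admissible $\pi$, with probability at least $1-\eta$, at least two of the first $j'$ entries of $F(\pi)$ are non-zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be an even integer, to be chosen at the end, and let $M=q(2q)^s$. A \emph{free family at level $i$} consists of pairwise disjoint edges of size $k$, each with a chosen difference, such that these differences are linearly independent modulo $S+Z_i$.

Suppose first that there is no free family of size $M$ at level $j$. Take a maximal free family at level $j$. Let $H$ be the union of its edges, let $S'$ be spanned by $S$ and its differences, and let $j'=j$. Maximality gives (a), and (b) is vacuous.

Otherwise, let $j'$ be the least level that has a free family of size $M$, so $1\le j'\le j$. Take a maximal free family at level $j'-1$. It has fewer than $M$ edges. Let $H$ be their union, and let $S'$ be spanned by $S$, their differences, and the $j'$-th unit vector. Then $S'+Z_{j'}\supseteq Z_{j'-1}$, so maximality again gives (a). To prove (b), put $U=S+Z_{j'}$ and fix a free family of size $M$ at level $j'$.

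\emph{Splitting $F$ into independent terms.}
Divide $[1/2,1]$ into $q$ equal intervals, and let the \emph{block} $B_i$ consist of the vertices with offset in the $i$-th interval. Each edge of the family lies inside $B_i$ with probability at least $(2q)^{-s}$, independently of the other edges of the family. Hence, except with probability $q\exp(-q)$, every block $B_i$ contains an edge $e_i$ of the family. Let $\Delta_i$ be its chosen difference.

Condition on such blocks and on the offsets of all vertices outside them. The internal orders $\pi_i$ of the blocks are independent and uniform, and the rest of $\pi$ is fixed. Grouping the edges by the lowest block that they meet gives
\[
F(\pi)=\text{const}+\sum_{i=1}^qF_i(\pi_i),\qquad F_i(\pi_i)=\sum_e g_e\big(\low_{\pi_i}(e\cap B_i)\big),
\]
where the last sum is over the edges that meet $B_i$ and no lower block. We sample $\pi_i$ by drawing two independent uniform orders $\pi_i',\pi_i''$ and choosing between them with a fair coin. Let $D_i=F_i(\pi_i')-F_i(\pi_i'')$.

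\emph{Many of the $D_i$ are linearly independent.}
We expose $q/2$ of the vectors $D_i$, one at a time. Before each step, let $U'$ be the span of $U$ and the vectors exposed so far. More than $\dim(U'/U)$ blocks are unexposed, and the $\Delta_i$ are independent modulo $U$. So some unexposed block has $\Delta_i\notin U'$, and we expose that block next.

Let $\varphi$ be a linear functional that vanishes on $U'$ but not on $\Delta_i$. In $\varphi\circ F_i$, the term of $e_i$ is not constant. Edges of size greater than $k$ contribute constants, since $S+Z_j\subseteq U'$. Every other edge omits a vertex of $e_i$. By Lemma~\ref{lem:nonconstant}, we have $\varphi(D_i)\ne0$, and hence $D_i\notin U'$, with conditional probability at least $\kappa\coloneqq2^{-s}/(2s)!$. By the Chernoff bound, except with probability $\exp(-\kappa q/16)$, at least $R\coloneqq\lceil\kappa q/4\rceil$ of the $D_i$ are independent modulo $U$. Their truncations to the first $j'$ entries are then independent too.

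\emph{The coins.}
Fix all coins except those of $R$ such blocks. The truncation of $F(\pi)$ is now uniform on the $2^R$ vertices of a non-degenerate parallelepiped. The linear span of these vertices contains at most $R+1$ coordinate axes, and a line contains at most two vertices. So at most $2R+3$ vertices have fewer than two non-zero entries.

Altogether, (b) fails with probability at most $q\exp(-q)+\exp(-\kappa q/16)+(2R+3)2^{-R}$. This is at most $\eta$ for a suitable $q=\Ocal_s(\log(1/\eta))$.
\end{proof}

\subsection{Readers on graphs}

Two vertices of a graph are \emph{far} if their closed neighborhoods are disjoint.

\begin{lemma}\label{lem:graph}
Suppose that all edges have size 2, that $\pi$ sorts all the vertices, and that $0<\lambda\le1/2$. Then a reader names a far pair $\{a,b\}\subseteq V$ with $y_a,y_b<\lambda$ with probability at most $\lambda^2\polylog(1/\lambda)$.
\end{lemma}

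\begin{proof}
Apply Lemma~\ref{lem:hitting} with $k=2$, $j=N$, $S=\{0\}$ and $\eta=\lambda^2$. Reveal the offsets of $H$ and the lower endpoint of every edge that meets $H$. By (a), this determines $F(\pi)$ modulo $S'+Z_{j'}$. So the first $j'$ entries of $F(\pi)$ lie in a known subspace of dimension at most $M+1$. By (b) and Lemma~\ref{lem:list}, outside an event of probability $\eta$, any named pair belongs to a list of $(M+1)^2$ pairs that depends only on the revealed data.

Put $\phi_h=\min\{1,\lambda/y_h\}$ for $h\in H$. Given the revealed data, the offsets $y_v$ with $v\notin H$ are independent. Each is uniform on an interval whose right endpoint is 1 or the offset of a neighbor of $v$ in $H$. Hence, for every vertex $v$, the conditional probability that $y_v<\lambda$ is at most $\lambda$, or at most $\phi_h$ for some $h\in H$ in the closed neighborhood of $v$. (For $v\in H$, take $h=v$.)

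Far vertices cannot use the same $h$. So for each far pair on the list, the conditional probability that both offsets are below $\lambda$ is at most
\[
\lambda^2+\lambda\sum_h\phi_h+\sum_{h\ne h'}\phi_h\phi_{h'}.
\]
The $\phi_h$ are independent with mean $\lambda(1+\ln(1/\lambda))$, and $|H|\le sM$. Taking expectations proves the lemma.
\end{proof}

\subsection{Readers with edges of bounded size}

\begin{lemma}\label{lem:bounded}
In the setting of Proposition~\ref{prop:order}, suppose also that all edges have size at most $s$, and that each vertex lies in at most $m$ edges of size 2. Then (i) and (ii) can be achieved with $|I|=\Omega_s(dm^{-3/2-1/s})$.
\end{lemma}

\begin{proof}
Let $p=1/(4\sqrt m)$ and $\lambda=c_0m^{-3/2-1/s}$, where $c_0\le1/8$ is a small constant depending on $s$. Note that $\lambda\le p/2$.

\emph{The order.}
Fix a representative vertex in each edge of size at least 3. Draw the offsets and let $A=\{v:y_v<p\}$. Obtain $A'$ from $A$ by removing the representative of every edge of size at least 3 contained in $A$. The edges contained in $A'$ then form a graph $G$. From bottom to top, $\pi$ consists of $V\setminus A$ sorted, then $A\setminus A'$ in a fixed order, and then $A'$ sorted.

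The set $I_0=\{v\in A':y_v<\lambda\}$ is a top segment of $\pi$, and
\[
\E|I_0|\ge d\lambda-dm\cdot\lambda p^2=\tfrac{15}{16}d\lambda.
\]
Call a pair contained in $I_0$ \emph{bad} if it is not far in $G$, or if some reader names it. Counting edges and paths of length two, the expected number of pairs of the first kind is at most
\[
dm\lambda^2+dm^2p\lambda^2\le2dm^{3/2}\lambda^2.
\]
We show below that every reader $F$ satisfies
\begin{equation}\label{eq:reader}
\pr\big[F\text{ names a far pair contained in }I_0\big]\le\frac{\lambda^2}{p}\polylog(1/\lambda).
\end{equation}
The expected number of bad pairs is then at most $d\lambda\cdot m^{3/2}\lambda\polylog(1/\lambda)$. If $c_0$ is small enough, this is at most $d\lambda/8$ for all $m\ge1$.

Let $I$ be $I_0$ with both vertices of every bad pair deleted. Then $\E|I|\ge d\lambda/2$, and (ii) holds. If $\low_\pi(e)\in I_0$, then $e\subseteq I_0$. So $e$ is an edge of $G$, hence a bad pair, and it was deleted. This gives (i).

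\emph{Proof of \eqref{eq:reader}.}
Lower a threshold continuously from 1, revealing each vertex and its offset when the threshold reaches it. At any stopping value $t$, the unrevealed offsets are independent and uniform on $[0,t)$. Let $\eta=\lambda^2$, and let $M$ be as in Lemma~\ref{lem:hitting}.

For $k=s,s-1,\ldots$ we define a stopping value $t_k$, a subspace $S_k$ and an index $j_k$, all determined by the data revealed down to $t_k$. As long as $t_k>2p$, they satisfy the following invariant:
\begin{quote}
Every edge of size greater than $k$ inside $V_k\coloneqq\{v:y_v<t_k\}$ is trivial modulo $S_k+Z_{j_k}$.
\end{quote}
We start with $t_s=1$, $S_s=\{0\}$ and $j_s=N$. We stop when $k=1$ or $t_k=2p$. Otherwise, we apply Lemma~\ref{lem:hitting} to the restriction of $F$ to $V_k$, with $S_k$ and $j_k$. This gives $S_{k-1}$, $j_{k-1}$ and a set $H\subseteq V_k$. We let
\[
t_{k-1}=\max\Big\{2p,\ \min_{h\in H}y_h\Big\},
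\]
or $t_{k-1}=t_k$ if $H$ is empty. If $t_{k-1}>2p$, then $V_{k-1}$ is disjoint from $H$, so (a) preserves the invariant.

Since $t_k/2>p$, the order that $\pi$ induces on $V_k$ is admissible for the rescaled offsets $y_v/t_k$. So (b) applies at each stage, conditionally on the past. Outside an event of probability $s\eta$, its conclusion holds at every stage where the index decreased.

Let $t\ge2p$ be the final stopping value. There are two cases.
\begin{itemize}
\item If $t>2p$, we reached $k=1$. The revealed data then determine $F(\pi)$ modulo $S_1+Z_{j_1}$, and $\dim S_1\le sM$. Outside the exceptional event, a named pair is read from the first $j_1$ entries. By Lemma~\ref{lem:list}, it belongs to a known list of $(sM+1)^2$ pairs. Each of these lies in $I_0$ with conditional probability at most $(\lambda/t)^2$.
\item If $t=2p$, we continue to lower the threshold to $p$. This determines $A'$ and the order below it. We then apply Lemma~\ref{lem:graph} to the restriction of $F$ to $A'$, with $\lambda/p=2\lambda/t$ in place of $\lambda$.
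\end{itemize}
Combining the cases, the probability in \eqref{eq:reader} is at most
\[
s\lambda^2+\lambda^2\,\E[t^{-2}]\polylog(1/\lambda).
\]

It remains to bound $\E[t^{-2}]$. Let $\alpha=1-1/\ln(1/p)\in(0,1)$. Given the past, $t_{k-1}/t_k$ is at least the minimum of at most $sM$ variables that are uniform on $[0,1]$. So the conditional mean of $(t_{k-1}/t_k)^{-\alpha}$ is at most $sM/(1-\alpha)$. There are fewer than $s$ stages, and $t\ge p$. Therefore
\[
\E[t^{-2}]\le p^{\alpha-2}\,\E[t^{-\alpha}]\le\frac3p\big(sM\ln(1/p)\big)^s\le\frac{\polylog(1/\lambda)}p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Take $s\ge\max\{2,4/\delta\}$. Discard the vertices that lie in more than $4m$ edges of size 2. There are at most $d/2$ of them. Keep each remaining vertex independently with probability $\rho=(4m)^{-1/s}$, and delete one vertex from each surviving edge of size greater than $s$. The expected number of such edges is at most $dm\rho^{s+1}=d\rho/4$. Hence some outcome leaves a set $V_0$ with $|V_0|\ge d\rho/4$.

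Place $V\setminus V_0$ at the bottom in any order, and restrict all readers to $V_0$. Let $m_0=4m/\rho=(4m)^{1+1/s}$. Since $dm\le|V_0|m_0$ and $4m\le m_0$, Lemma~\ref{lem:bounded} applies to $V_0$ with parameter $m_0$. It gives
\[
|I|=\Omega_s\big(d\rho\,m_0^{-3/2-1/s}\big)=\Omega_s\big(dm^{-3/2-4/s}\big).
\]
An edge not contained in $V_0$ has its lowest vertex outside $V_0$, so (i) holds for all edges.
\end{proof}

\section{Proofs from Sec.~\ref{sec:results}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:two}}

Let $\Ncal_1,\Ncal_2,\ldots$ be networks of depth $L$ and width at most $n$ whose errors tend to zero. We pass to subsequences freely, and we identify affine functions with their coefficient vectors.

\emph{The first layer.}
Let $\ell_{i,t}$ be the input of the $i$-th first-layer neuron of $\Ncal_t$. After discarding neurons with input identically zero, we may assume that $\ell_{i,t}/\|\ell_{i,t}\|$ converges to an affine function $\ell_i\ne0$ for each $i$. Call $i$ \emph{balanced} if $\ell_i$ vanishes on the line $\R\bone$. The gradient of such an $\ell_i$ is non-zero and its entries sum to zero, so its support $e_i$ has size at least 2. These supports are our edges on $V=[d]$.

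Choose $\tau\in(0,1)$ with $\ell_i(\tau\bone)\ne0$ for all unbalanced $i$. For an order $\pi$, define a 0--1 vector $\sigma(\pi)$ as follows. If $i$ is unbalanced, then $\sigma_i=1$ exactly when $\ell_i(\tau\bone)>0$. If $i$ is balanced, then $\sigma_i=1$ exactly when the coefficient of $\ell_i$ at $\low_\pi(e_i)$ is negative.

\emph{The second layer.}
Where the first layer of $\Ncal_t$ has activation pattern $\sigma$, the input of a second-layer neuron $\nu$ is the affine function
\[
u_{\nu,t}(\sigma)=b_{\nu,t}+\sum_i\sigma_i\,a_{\nu,i,t}\,\ell_{i,t},
\]
where $a_{\nu,i,t}$ and $b_{\nu,t}$ are its weights and bias. Thus $u_{\nu,t}$ lies in the finite-dimensional space of affine maps from vectors $\sigma$ to affine functions of $\bx$. By Lemma~\ref{lem:scales}, we may assume that
\[
u_{\nu,t}=\sum_{k=1}^{K_\nu}c_{\nu,k,t}\,u_\nu^k,
\]
with fixed maps $u_\nu^k$ and positive scalars satisfying $c_{\nu,k+1,t}/c_{\nu,k,t}\to0$. Fix $\sigma$. If all the $u_\nu^k(\sigma)$ are zero, then $u_{\nu,t}(\sigma)=0$ for all $t$. Otherwise, positive multiples of $u_{\nu,t}(\sigma)$ converge to the first non-zero $u_\nu^k(\sigma)$, which we call the \emph{leading function} of $\nu$ at $\sigma$.

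Let $F_\nu(\pi)$ be the concatenation of the gradients of $u_\nu^1(\sigma(\pi)),u_\nu^2(\sigma(\pi)),\ldots$, with each entry labeled by its input coordinate. Each $u_\nu^k$ is affine in $\sigma$, and each $\sigma_i(\pi)$ is constant or a function of $\low_\pi(e_i)$. So $F_\nu$ is a reader. There are at most $n$ edges and at most $n$ readers. Let $\pi$ and $I$ be given by Proposition~\ref{prop:order} with $m=n/d$, and put $r=|I|$.

\emph{A cube on which both layers are stable.}
Let $P$ be the subspace of points whose coordinates in $I$ are all equal. Define $\bx^\circ\in P$ by $x_v^\circ=\tau$ for $v\in I$, and by $x_v^\circ=\tau-\varepsilon^j$ if $v\notin I$ is the $j$-th lowest vertex of $\pi$. Take $\varepsilon>0$ small. For balanced $i$, property (i) shows that $\ell_i(\bx^\circ)$ is dominated by the perturbation of the coordinate $\low_\pi(e_i)$. Hence $\bx^\circ$ has the following properties, all of which are open conditions:
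\begin{itemize}
\item It lies in $(0,1)^d$.
\item Its coordinates outside $I$ are smaller than those in $I$.
\item Every $\ell_i$ is non-zero there, and is positive exactly when $\sigma_i(\pi)=1$.
\end{itemize}

No leading function at $\sigma(\pi)$ vanishes identically on $P$. Indeed, such a function would have no constant term, and its gradient would be non-zero, supported in $I$, and sum to zero. This gradient would have at least two non-zero entries, and all earlier gradients in $F_\nu(\pi)$ would vanish. Then $F_\nu$ would name a pair contained in $I$, contradicting (ii).

We can therefore move $\bx^\circ$ slightly within $P$ to a point where, in addition, no leading function vanishes. Let $Q$ be a closed cube of side $\rho>0$, centered at this point, on which all these properties persist. By uniform convergence, for large $t$ the first layer of $\Ncal_t$ has pattern $\sigma(\pi)$ throughout $Q$, and every second-layer neuron is stable on $Q$.

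The cube $Q$ is a union of slices of the form in Lemma~\ref{lem:slice}. So for all large $t$, the error of $\Ncal_t$ is at least $\rho^{d+2}\Err_{L-2}(r,n)$. Since $\rho$ does not depend on $t$, we conclude that $\Err_{L-2}(r,n)=0$.\qed

\subsection{Removing one layer}

The next proposition adapts the argument of \cite[Thm.~4.3]{SRV} to larger sets of inputs, as \cite{Saf} does for exact computation.

\begin{proposition}\label{prop:one}
Let $L\ge3$, $n\ge d\ge2$ and $r=\lceil d^2/(2n+d)\rceil$. Then $\Err_L(d,n)\ge n^{-\Ocal(r)}\,\Err_{L-1}(r,n)$.
\end{proposition}

\begin{proof}
Fix a network. First-layer neurons with zero weight vector are stable everywhere. For every other first-layer neuron, join the indices of its two largest weights in absolute value, breaking ties arbitrarily. By Thm.~\ref{thm:turan}, the resulting graph has an independent set $I$ of size $r$. Draw $\bz$ uniformly from $[0,1-\frac1d]^{[d]\setminus I}$ and, independently, $\tau$ uniformly from $[1-\frac1d,1-\frac1{2d}]$. Consider the slice $\{\bz\}\times[\tau,\tau+\rho]^I$, where $\rho=1/(16nd^2)$.

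Scale the input of a neuron so that its largest weight $w_v$ has absolute value 1. Suppose that all its weights outside $I$ are below $1/(2d)$ in absolute value. Then its largest weight is in $I$, so its second largest is not, and hence $|\sum_{v\in I}w_v|\ge1/2$. Thus either some $z_v$ or $\tau$ contributes to its input at $(\bz,\tau\bone)$ an independent term that is uniform on an interval of length at least $1/(4d)$. This input therefore has density at most $4d$. It changes by at most $d\rho$ across the slice, so the neuron is unstable with probability at most $8d^2\rho$.

By a union bound, the whole first layer is stable on the slice with probability at least $1/2$. A uniform point of the random slice lies in $[0,1]^d$ and has density at most $(1-1/d)^{-d}\rho^{-r}\le4\rho^{-r}$. By Lemma~\ref{lem:slice}, the error of the network is at least $\frac18\rho^{r+2}\Err_{L-1}(r,n)$.
\end{proof}

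\subsection{The base case}

The depth 2 bound of \cite{SRV} restricts the weights, so we need a substitute.

\begin{proposition}\label{prop:base}
For $r\ge3$ and $n\ge1$ we have $\Err_2(r,n)=\Omega(2^{-r}n^{-10})$.
\end{proposition}

\begin{proof}
Confining three inputs to $[1/2,1]$ and the others to $[0,1/2]$, Lemma~\ref{lem:slice} gives $\Err_2(r,n)\ge2^{-r-2}\Err_2(3,n)$. So let $r=3$, and translate the domain to $[-1/2,1/2]^3$.

Fix a network $\Ncal$ with $n$ neurons. Let $\bv_i$ be a unit vector orthogonal both to $\bone$ and to the weight vector of the $i$-th neuron. With $h=1/(4n)$, define
\[
(T_ig)(\bx)=\int_{-1}^1(1-|u|)\,g(\bx-uh\bv_i)\,du.
\]
The $T_i$ are commuting symmetric convolution operators, and $T_i$ fixes the $i$-th neuron. The Fourier multiplier $\kappa_i$ of $T_i$ is a squared sinc function, so it takes values in $[0,1]$.

Fix a smooth non-zero $\phi:\R^3\to[0,1]$ supported in the unit ball with $\hat\phi\ge0$, for example a scaled autocorrelation of a bump function. Write $\Lambda(g)=\int_\R g(t\bone)\,dt$ and $c_0=\Lambda(\phi)\in(0,2]$. Let
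\[
\rho=\frac{c_0}{32n^2},\qquad\psi(\bx)=\phi(\bx/\rho),\qquad\Psi=\prod_{i=1}^n(\mathrm{Id}-T_i)\,\psi,\qquad\Phi=\partial_1\partial_2\partial_3\Psi.
\]
Both $\Psi$ and $\Phi$ are supported in the ball of radius $\rho+nh<1/2$. We have $\int\Phi=0$, and the factor $\mathrm{Id}-T_i$ annihilates the $i$-th neuron, so $\int\Ncal\Phi=0$. By Plancherel's theorem, $\|\Phi\|_2\le\|\partial_1\partial_2\partial_3\psi\|_2=\Ocal(\rho^{-3/2})$.

On the domain, $\frac12-f_3(\bx)$ is the measure of the set of $t\le\frac12$ with $x_1,x_2,x_3\le t$. The integral of $\Phi$ over $\{x_1,x_2,x_3\le t\}$ equals $\Psi(t\bone)$. Hence $\int f_3\Phi=-\Lambda(\Psi)$.

By Fourier inversion, $\Lambda(g)$ is a fixed positive multiple of the integral of $\hat g$ over the plane $\bone^\perp$. Since $\hat\psi\ge0$ and $\prod_i(1-\kappa_i)\ge1-\sum_i\kappa_i$, we get
\[
\Lambda(\Psi)\ge\Lambda(\psi)-\sum_i\Lambda(T_i\psi).
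\]
As $\bv_i\perp\bone$, the value $\psi(t\bone-uh\bv_i)$ vanishes unless $|t|\le\rho$ and $|u|\le\rho/h$. So $\Lambda(T_i\psi)\le16n\rho^2$, and $\Lambda(\Psi)\ge c_0\rho-16n^2\rho^2=c_0\rho/2$. By the Cauchy--Schwarz inequality, the error of $\Ncal$ is at least $\Lambda(\Psi)^2/\|\Phi\|_2^2=\Omega(\rho^5)=\Omega(n^{-10})$.
\end{proof}

\subsection{Proofs of the theorems and the corollary}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Since $\theta\ge2$, small values of $d$ are covered by decreasing $c$. So we may assume that $n\coloneqq W_L(d)\ge d$, by Thm.~\ref{thm:known}. Apply Proposition~\ref{prop:two} $\lfloor L/2\rfloor-1$ times, and then Proposition~\ref{prop:one} once if $L$ is odd. Stop early if the dimension drops below 3. The final dimension $r$ is at most 2, since otherwise we would have $\Err_2(r,n)=0$ with $r\ge3$, contradicting Proposition~\ref{prop:base}.

Let $K\ge3$ be a large constant depending only on $\delta$. A step from dimension $d'$ to dimension $d''$ satisfies $Kn/d''\le(Kn/d')^{5/2+\delta}$ if it uses Proposition~\ref{prop:two}, and $Kn/d''\le(Kn/d')^2$ if it uses Proposition~\ref{prop:one}. Hence
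\[
\frac{Kn}2\le\frac{Kn}r\le\left(\frac{Kn}d\right)^{\theta}.
\]
Thus $(Kn/d)^{\theta-1}\ge d/2$, which gives $n\ge d^{1+1/(\theta-1)}/(2K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first item follows from Thms.~\ref{thm:known} and~\ref{thm:main}, because $\frac53>\frac43$, $\frac{25}{21}>\frac87$ and $\frac{125}{117}>\frac{16}{15}$.

For the other two items, depth 2 is excluded by Proposition~\ref{prop:base}. We have $\theta\le(5/2+\delta)^{L/2}$, and $2/\log(5/2+\delta)>1.51$ for small $\delta$. In the second item, Thm.~\ref{thm:main} forces $\theta\ge2^k$. In the third, it forces $d^{1/(\theta-1)}\le C/c$, so $\theta=\Omega(\log d)$. Taking logarithms gives both lower bounds. The upper bound in the third item is Thm.~\ref{thm:known} with $k=\lceil\log(\log d+1)\rceil$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:explicit}]
Let $k=L-2$ and $\beta=\beta(k)$. The bound on $L$ gives $d^\beta\ge16$. Since $\Err_L(d,n)$ is non-increasing in $n$, we may take $n=\lfloor d^{1+\beta}/5\rfloor\ge3d$. Define
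\[
r_0=d,\qquad\mu_j=2n/r_j+1,\qquad r_{j+1}=\lceil r_j/\mu_j\rceil.
\]
Then $\mu_{j+1}\le(\mu_j-1)\mu_j+1\le\mu_j^2$ and $\mu_0<d^\beta/2$. Therefore $r_k\ge d/\mu_0^{2^k-1}>2$.

For $j<k$ we have $\mu_j\ge7$ and $r_{j+1}\ge3$, so $r_{j+1}\le2r_j/\mu_j\le r_j/2$. Hence $r_1+\cdots+r_k=\Ocal(d^{1-\beta})$. Applying Proposition~\ref{prop:one} $k$ times and then Proposition~\ref{prop:base} gives $\Err_L(d,n)\ge n^{-\Ocal(d^{1-\beta})}$. The theorem follows since $n\le d^2$.
\end{proof}

\section{Technical lemmas}

\begin{theorem}[Tur\'an's theorem]\label{thm:turan}
A graph with $d$ vertices and at most $n$ edges has an independent set of size at least $d^2/(2n+d)$.
\end{theorem}

\begin{lemma}\label{lem:slice}
Let $\Ncal$ have depth $L$ and width at most $n$, and let $0\le j\le L-2$. Consider a slice $\{\bz\}\times[\tau,\tau+\rho]^I$, where no entry of $\bz$ exceeds $\tau$. If all neurons in the first $j$ hidden layers are stable on the slice, then the mean of $(\Ncal-f_d)^2$ over the slice is at least $\rho^2\Err_{L-j}(|I|,n)$.
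\end{lemma}

\begin{proof}
On the slice, the first $j$ hidden layers compute an affine map, which can be merged into the next layer. So $\bx\mapsto(\Ncal(\bz,\tau\bone+\rho\bx)-\tau)/\rho$ agrees on $[0,1]^I$ with a network of depth $L-j$ and width at most $n$. Finally, $f_d(\bz,\tau\bone+\rho\bx)=\tau+\rho f_{|I|}(\bx)$.
\end{proof}

\begin{lemma}\label{lem:nonconstant}
Let $\pi$ be a uniformly random order of a finite set, let $e$ be a subset of size $k$, and let $\gamma:e\to\R$ be non-constant. Let $X(\pi)$ be the sum of $\gamma(\low_\pi(e))$ and of further terms, each of which depends only on the order of some set that does not contain all of $e$. Then $\pr[X\ne a]\ge2^{-k}/(2k)!$ for every $a\in\R$.
\end{lemma}

\begin{proof}
Generate $\pi$ from independent uniform positions, but give each $w\in e$ two independent positions $w^0,w^1$. Each choice $\omega\in\{0,1\}^e$ yields a uniform order $\pi_\omega$. In the sum $\sum_\omega(-1)^{|\omega|}X(\pi_\omega)$, all the further terms cancel.

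Pick $u,v\in e$ with $\gamma(u)\ne\gamma(v)$. With probability at least $1/(2k)!$, we have $u^0<v^0<u^1<v^1$, and also $w^0<u^0$ and $w^1>v^1$ for every other $w\in e$. The choices that use such a $w^0$ then cancel in pairs, by switching the position of $u$. The remaining four choices contribute $\pm(\gamma(u)-\gamma(v))\ne0$. So on this event $X(\pi_\omega)\ne a$ for some $\omega$. A union bound over $\omega$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:list}
Among the vectors of a $D$-dimensional subspace of $\R^j$, at most $D^2$ pairs of positions occur as the positions of the first two non-zero entries.
\end{lemma}

\begin{proof}
Vectors whose first non-zero entries are in distinct positions are linearly independent. So there are at most $D$ choices for the first position. Given that position, delete the corresponding coordinate and apply the same argument to the projected subspace.
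\end{proof}

The last lemma is folklore.

\begin{lemma}\label{lem:scales}
Every sequence in a finite-dimensional Euclidean space has a subsequence of the form $a_t=\sum_{k=1}^Kc_{k,t}b_k$, where $K\ge0$, the $b_k$ are fixed orthonormal vectors, $c_{k,t}>0$, and $c_{k+1,t}/c_{k,t}\to0$.
\end{lemma}

\begin{proof}
We use induction on the dimension. If infinitely many terms vanish, take $K=0$. Otherwise, pass to a subsequence on which $a_t/\|a_t\|$ converges to some $b_1$ and $c_{1,t}\coloneqq\langle a_t,b_1\rangle>0$. The remainders $a_t-c_{1,t}b_1$ lie in $b_1^\perp$ and have norm $o(c_{1,t})$. Apply the induction hypothesis to them.
\end{proof}

\end{document}
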